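# Heavy Tails in Variance Reduction: Three Clusters Are Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discover (Tondji et al., 2021) keeps one momentum buffer per data cluster in order to remove the between-cluster variance from the steady-state error of SGD. We ask what the buffers do to the rest of the error distribution, and show that they make it heavy-tailed. On every smooth, strongly convex problem with at least three clusters, and for every small step size, bounded in-cluster noise produces errors with polynomial tails. SGD stays in a fixed ball on the same problems. Without in-cluster noise, high moments diverge, and this includes the case of SAGA. We also determine, up to an absolute constant, the worst-case number of finite moments. It is of order $1/(\mu L)+p_{\min}/\alpha$, where $\mu$ is the step size, $L$ the smoothness, $\alpha$ the buffer rate and $p_{\min}$ the smallest cluster probability.

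## 1 Introduction

Given $N$ clusters with probabilities $p_n>0$ and risks $f_n:\mathbb R^d\to\mathbb R$, we study the problem

$$\theta^*=\arg\min_\theta F(\theta),\qquad F=\sum_{n=1}^N p_nf_n.$$

Stochastic Gradient Descent (SGD) with a constant step size fluctuates around $\theta^*$. Part of its variance arises within clusters and part arises between them. COVER (Yuan et al., 2019) and its mini-batch extension Discover (Tondji et al., 2021) cancel the second part by subtracting a moving average of each cluster's past gradients.

The guarantees for these methods concern the mean square error. Confidence bounds, and the time needed to leave a local minimum, depend instead on the tail of the error. *Does reducing the variance also lighten the tail?* We find that it has the opposite effect.

**Our contributions are as follows:**

- On every problem with $N\ge3$, the buffers turn bounded noise into polynomial tails, however small the step size (Theorem 1).
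- Moments stay finite up to order $c\,(1/(\mu L)+p_{\min}/\alpha)$. The constant $c$ does not depend on the dimension, the condition number or $N$ (Theorem 2). This order cannot be improved (Theorem 3).
- Escape times from a minimum are polynomial in the inverse noise level. We also show that the between-cluster variance can be removed without creating heavy tails (Section 5).

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the main results. The proofs are in the appendix.

## 2 Tails of Stochastic Gradient Methods

**SGD** can have power-law tails under light-tailed data (Gürbüzbalaban et al., 2021; Hodgkinson & Mahoney, 2021). The mechanism goes back to Kesten (1973): a recursion contracts on average but occasionally expands. We use the same principle. For convex losses, however, an SGD step expands only when the step size exceeds twice the inverse curvature of the sampled loss. In our setting every SGD step contracts, and the expansion is created by the buffers.

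**SAGA** (Defazio et al., 2014) stores the last gradient of each component. Zhu et al. (2026) prove high-probability bounds by conditioning on bounded staleness, with a step size that depends on the horizon and the confidence level. Bercu et al. (2024) obtain $L^q$ rates with decreasing steps. Lu et al. (2025) bound moments of a fixed order for a SAGA-based sampler. That stale gradients can cause instability is classical, and analyses for deterministic orders shrink the step size with the delay (Gürbüzbalaban et al., 2017). We know of no earlier result showing that moments diverge on every problem, or identifying the order at which they do.

**Stochastic MISO** (Bietti & Mairal, 2017) uses the strong convexity constant $\nu$. On an example $x^n$ from cluster $n$, it updates

$$z^{(n)}\leftarrow(1-\alpha_n)z^{(n)}+\alpha_n\big(\theta-g(x^n,\theta)/\nu\big),\qquad \theta\leftarrow\sum_kp_kz^{(k)}.\tag{1}$$

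From the analysis of MISO (Lin et al., 2015; Bietti & Mairal, 2017) we borrow the view of a buffer as the slope of an affine minorant. We combine it with a Moreau envelope used as a Lyapunov function, as in Davis & Drusvyatskiy (2019).

## 3 Clusters and the Tail Index

**Assumptions.** Each $f_n$ is $L$-smooth and $\nu$-strongly convex, and $\kappa=L/\nu$. At step $t$, a cluster $n=n_t$ is drawn from $p$ independently of the past, and we observe

$$g(x_t^n,\theta_t)=\nabla f_n(\theta_t)+\xi_t.$$

The in-cluster noise $\xi_t$ has mean zero given $n_t$ and the past, and $\|\xi_t\|\le\sigma$. We call the noise *additive* if $\sigma>0$ and the conditional law of $\xi_t/\sigma$ is $\pi_{n_t}$, for fixed laws $\pi_1,\dots,\pi_N$ that are not all point masses. Initial states are deterministic.

**The tail index.** We measure tails by

$$q^*=\sup\Big\{q\ge0:\ \sup_t\mathbb E\|\theta_t-\theta^*\|^q<\infty\Big\}.$$

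For SGD this index is infinite.

**Lemma 1.** *Let $\mu\le1/L$ and $\sigma_{\rm bet}=\max_n\|\nabla f_n(\theta^*)\|$. Every trajectory of SGD satisfies*

$$\|\theta_t-\theta^*\|\le(1-\mu\nu)^t\|\theta_0-\theta^*\|+(\sigma+\sigma_{\rm bet})/\nu.$$

Indeed, each map $\theta\mapsto\theta-\mu\nabla f_n(\theta)$ is a $(1-\mu\nu)$-contraction that moves $\theta^*$ by at most $\mu\sigma_{\rm bet}$, and the noise adds at most $\mu\sigma$.

## 4 The Tails of Discover

We study Discover with one cluster per step, where it coincides with COVER.

> **Algorithm 1 (Discover).** Fix $0<\alpha\le p_{\min}$ and set $\alpha_n=\alpha/p_n$. At step $t$, with $n=n_t$ and $\bar g_t=\sum_kp_kg_t^{(k)}$,
> $$\theta_{t+1}=\theta_t-\mu\big(g(x_t^n,\theta_t)-g_t^{(n)}+\bar g_t\big),$$
> $$g_{t+1}^{(n)}=(1-\alpha_n)g_t^{(n)}+\alpha_n\,g(x_t^n,\theta_t).$$
> The other buffers are unchanged.

SAGA is the case $\sigma=0$ and $\alpha=p_n=1/N$. The state is $s=(\theta,g^{(1)},\dots,g^{(N)})$, with norm $|s|=\max\{\|\theta\|,\max_n\|g^{(n)}\|/L\}$. The noise-free fixed point is $s^*=(\theta^*,\nabla f_1(\theta^*),\dots,\nabla f_N(\theta^*))$. A *word* is a finite sequence of cluster labels.

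**Lemma 2 (expanding words).** *Let $N\ge3$, $\mu\le1/(2L)$ and $\sigma=0$. There is a constant $C(\kappa,p,\alpha)$ such that the following holds with $\ell=\lceil C/(\mu L)\rceil$. From every state $s$, some word of length $\ell$ leads to an iterate with $\|\theta-\theta^*\|\ge3|s-s^*|$.*

**Remark.** To see the mechanism, take three equally likely clusters with $f_n(\theta)=\theta^2/2$ and all buffers equal to $\phi$. A long run of one cluster drives $\bar g$ to zero, which puts $\theta$ at $-2\phi$. Refreshing the other buffers there and repeating gives $4\phi$, then $-8\phi$. A smaller step size lengthens the runs but does not stop the growth.

**Theorem 1 (heavy tails on every problem).** *Let $N\ge3$ and $\mu\le1/(2L)$. There is a constant $A(\kappa,p,\alpha)$ such that the following hold with $Q=A/(\mu L)$.*

*(a) If $\sigma=0$ and $s_0\ne s^*$, then $\mathbb E\|\theta_t-\theta^*\|^q$ grows exponentially along a subsequence for every $q\ge Q$.*

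*(b) If the noise is additive, there are $c,t_0>0$, independent of $\sigma$ and $s_0$, such that for all $R\ge\sigma/L$ and $t\ge t_0\log(2LR/\sigma)$,*

$$\mathbb P\big(\|\theta_t-\theta^*\|\ge R\big)\ge c\Big(\frac{\sigma}{LR}\Big)^{Q}.$$

Part (b) is uniform in $s_0$, so it also holds under any stationary law. The theorem extends to mixed mini-batches and to finite data sets, as explained after its proof.

The next two results locate the tail index. Put

$$\rho=\min\{\mu L,\ \alpha/p_{\min}\}.$$

**Theorem 2 (finite moments).** *Let $\mu L\le1/120$ and $2\le q\le1/(9000\rho)$. With $\lambda=\min\{\mu\nu,\alpha,p_{\min}/q\}$,*

$$\big(\mathbb E\|\theta_t-\theta^*\|^q\big)^{2/q}\le D_0e^{-c\lambda t}+C\,\frac{q\mu^3L\sigma^2}{\lambda^2}.$$

*Here $c,C>0$ are absolute constants. The constant $D_0$ does not depend on $t$ or $\sigma$, and it vanishes if $s_0=s^*$.*

The steady-state term contains no between-cluster variance. Theorems 1 and 2 together give $q^*=\Theta(1/\mu)$ as $\mu\to0$, for fixed $\alpha$ and every problem with $N\ge3$ and additive noise.

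**Theorem 3 (sharpness).** *Let $N\ge2$ and $\mu L\le1$, with any $p$ and $\alpha\le p_{\min}$. For sufficiently small $\nu>0$, there is a one-dimensional quadratic problem with additive noise on which $q^*\le30/\rho$ from every initial state.*

For small $\rho$ and $\mu L\le1/120$, the worst-case tail index is therefore

$$\Theta\Big(\frac1{\mu L}+\frac{p_{\min}}\alpha\Big).$$

More momentum, meaning a smaller $\alpha$, gives more finite moments. By Theorem 1, no positive $\alpha$ gives all of them.

## 5 Consequences

**Confidence bounds.** Take $q=\log(1/\delta)$ in the range of Theorem 2, and suppose that $\lambda=\mu\nu$. For large $t$, Markov's inequality gives

$$\|\theta_t-\theta^*\|^2=O\big(\mu L\sigma^2\log(1/\delta)/\nu^2\big)$$

with probability at least $1-\delta$. Theorem 1 shows that, for fixed parameters, no bound polylogarithmic in $1/\delta$ holds for all $\delta$ and $t$.

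**Leaving a minimum.** Let $T_R$ be the first time at which $\|\theta_t-\theta^*\|\ge R$.

**Corollary 1.** *Under the hypotheses of Theorems 1(b) and 2, start at $s^*$ and fix $R>0$. As $\sigma\to0$,*

$$\Omega(\sigma^{-q})\le\mathbb E\,T_R\le O\big(\sigma^{-Q}\log(1/\sigma)\big).$$

For the lower bound, Theorem 2 and a union bound give $\mathbb P(T_R\le t)=O(t\sigma^q)$. For the upper bound, apply Theorem 1(b) to consecutive time blocks.

The exit time depends only on the losses inside the ball, so the corollary also covers non-convex losses that agree there with a problem of our class. In comparison, SGD started at $\theta^*$ never leaves when $\sigma+\sigma_{\rm bet}<\nu R$.

**Variance reduction with light tails.** Rule (1) also removes the between-cluster variance, but it keeps every moment finite.

**Proposition 1.** *Let $\alpha_n=\alpha/p_n$ with $\alpha\le\min\{p_{\min},1/(2\kappa)\}$. The iterates of (1) satisfy $\sup_t\mathbb E\,e^{\varepsilon\|\theta_t-\theta^*\|}<\infty$ for some $\varepsilon>0$.*

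## 6 Conclusion and Perspectives

Discover's buffers remove the between-cluster variance from the first $\Omega(1/\rho)$ moments of the error. With three or more clusters they also make all sufficiently high moments unbounded.

We have not optimized the constants, and we do not prove that the tail is asymptotic to a single power. Theorem 2 assumes one cluster per step. Extending it to mixed mini-batches, with the right dependence on the batch size, remains open.

## Appendix: Proofs

Replace $f_n(\theta)$ by $f_n(\theta^*+\theta)-f_n(\theta^*)-\langle\nabla f_n(\theta^*),\theta\rangle$, and replace $s$ by $s-s^*$. The recursion is unchanged because $\sum_np_n\nabla f_n(\theta^*)=0$. We therefore assume throughout that $s^*=0$ and $f_n\ge f_n(0)=0$.

We write $f^*$ for the convex conjugate of $f$. We repeatedly use that a nonnegative $L$-smooth function $\psi$ satisfies

$$\|\nabla\psi\|^2\le2L\psi.\tag{2}$$

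### A.1 Proof of Lemma 2

Rescale so that $L=1$ and $\mu\le1/2$. In this proof, constants $c,C>0$ depend only on $(\kappa,p,\alpha)$.

Call $\phi_n=\nabla f_n^*(g^{(n)})$ the *anchor* of buffer $n$, so that $g^{(n)}=\nabla f_n(\phi_n)$. Call a state *balanced* if $\bar g=0$. We use two kinds of maps on states:

- $\Phi_n$ is one noise-free step on cluster $n$.
- $P_n$ resets $g^{(n)}$ to $-\sum_{k\ne n}p_kg^{(k)}/p_n$, and then sets $\theta=\phi_n$.

Both fix $0$. The map $\Phi_n$ is $2$-Lipschitz and $P_n$ is $C$-Lipschitz. The output of $P_n$ is balanced, and on a balanced state $P_n$ changes no buffer.

**Step 1: long runs.** We claim that

$$|\Phi_n^j(s)-P_n(s)|\le Ce^{-c\mu j}|s|.\tag{3}$$

Let $\hat\theta$ and $\hat g$ be the iterate and the $n$-th buffer of $P_n(s)$. Put $y=\theta-\hat\theta$ and $b=g^{(n)}-\hat g$. Let $f(y)=f_n(\hat\theta+y)-f_n(\hat\theta)-\langle\hat g,y\rangle$ and $v=\nabla f(y)$. During the run $\bar g=p_nb$, so

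$$y^+=y-\mu\big(p_nv+(1-p_n)(v-b)\big),\qquad b^+=(1-\alpha_n)b+\alpha_nv.$$

Define $U=\|y\|^2/(2\mu)+f^*(b)/\alpha_n$ and $e=f(y)+f^*(b)-\langle y,b\rangle\ge0$. Convexity of $f^*$ and of the squared norm, together with $f^*(v)=\langle y,v\rangle-f(y)$, gives

$$U^+-U\le-p_n\big(f(y)+f^*(b)\big)-(1-p_n)e+\tfrac\mu2\big(p_n\|v\|^2+(1-p_n)\|v-b\|^2\big).$$

By (2), $\|v\|^2\le2f(y)$ and $\|v-b\|^2\le2e$. Hence

$$U^+-U\le-\tfrac{p_n}2\big(f(y)+f^*(b)\big)\le-c\mu U.$$

Since $\mu U_0\le C|s|^2$, we get $\|y_j\|\le Ce^{-c\mu j}|s|$. After decreasing $c$, the inequality $\|b_{j+1}\|\le(1-\alpha)\|b_j\|+\|y_j\|$ gives the same bound for $b_j$. This proves (3).

**Step 2: copying an anchor.** Consider maps $T$ that fix $0$ and are $C$-Lipschitz. Call such a map *realizable* if, for each $\varepsilon>0$, some word of length at most $C_\varepsilon/\mu$ sends every $s$ to within $\varepsilon|s|$ of $T(s)$. The $\Phi_n$ are realizable, and so are the $P_n$ by (3). By the Lipschitz bounds, so is any composition of boundedly many realizable maps.

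For $m\ne n$, define $K_{n,m}$ as follows: apply $P_n$, set $g^{(k)}=\nabla f_k(\phi_n)$ for every $k\notin\{n,m\}$, and apply $P_m$. The result is balanced, and all its anchors other than the $m$-th equal $\phi_n$.

This map is realizable. On a balanced state, $P_m\circ\Phi_k\circ P_n$ replaces $g^{(k)}$ by $(1-\alpha_k)g^{(k)}+\alpha_k\nabla f_k(\phi_n)$ and restores balance through buffer $m$. It changes no other buffer. Applying $P_n$, and then this map $i$ times for each $k\notin\{n,m\}$, approximates $K_{n,m}(s)$ within $C(1-\alpha)^i|s|$.

**Step 3: growth.** Let $\Psi=\sum_kp_kf_k^*(g^{(k)})$. For a balanced state and any point $\phi$,

$$\Psi+F(\phi)=\sum_kp_kD_k,\qquad D_k=f_k(\phi)+f_k^*(g^{(k)})-\langle\phi,g^{(k)}\rangle.\tag{4}$$

Each $D_k$ is a Bregman divergence of $f_k$, so

$$\frac{\|\phi-\phi_k\|^2}{2\kappa}\le D_k\le\frac{\|\phi-\phi_k\|^2}2.$$

Suppose that all anchors other than the $n$-th equal $\phi$. Only the $n$-th term of (4) can be nonzero, and $F\ge0$, so $\Psi\le\|\phi-\phi_n\|^2/2$.

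Now apply $K_{n,m}$ and evaluate (4) at the same $\phi$. The $n$-th term is unchanged. Because $N\ge3$, some $k\notin\{n,m\}$ now has anchor $\phi_n$. Therefore

$$\Psi^+\ge\Psi+\frac{p_{\min}}{2\kappa}\|\phi-\phi_n\|^2\ge\Big(1+\frac{p_{\min}}\kappa\Big)\Psi.$$

The new state is again balanced with at most one exceptional anchor, so this step can be repeated.

**Step 4: conclusion.** Either $s$ or $\Phi_1(s)$ has a buffer of norm at least $\alpha|s|/(2\kappa)$. Indeed, if $s$ has none, then $|s|=\|\theta\|$ and $\|\alpha_1\nabla f_1(\theta)\|\ge\alpha|s|/\kappa$.

The linear map $(g^{(k)})_k\mapsto(\sum_{k\ne n}p_kg^{(k)})_n$ is invertible. So for some $n$, applying $K_{n,m}$ next gives $\|g^{(n)}\|\ge c|s|$, and hence $\Psi\ge c|s|^2$. A bounded number of repetitions of Step 3 gives $\Psi\ge8|s|^2$. By (4) with $\phi=0$, some anchor then satisfies $\|\phi_k\|\ge4|s|$.

Realize the composition so far accurately enough that $\|\phi_k\|\ge\frac72|s|$, and finish with a run of cluster $k$. By (3), every run of length at least $C/\mu$ gives $\|\theta\|\ge3|s|$. We can therefore pad the word to a common length $\ell$. ∎

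### A.2 Proof of Theorem 1

Again take $L=1$. It suffices to treat $Q=\ell\log_2(1/p_{\min})$, which is at most $A/\mu$. Every word of length $\ell$ has probability at least $2^{-Q}$.

**(a)** Apply Lemma 2 $j$ times. With probability at least $2^{-Qj}$, we have $\|\theta_{j\ell}\|\ge3^j|s_0|$. Hence $\mathbb E\|\theta_{j\ell}\|^q\ge(3/2)^{qj}|s_0|^q$ for $q\ge Q$.

**(b)** Along a fixed word of length $i$, perturbing each gradient by at most $\eta$ changes the final state by at most $2^i\eta$. So if $|s|\ge2^\ell\sigma$, the word from Lemma 2 gives $\|\theta\|\ge2|s|$ for all values of the noise. It remains to reach this threshold.

Choose two families $\omega_k,\omega_k'\in\operatorname{supp}\pi_k$ with $\beta=\max_k\|\omega_k-\omega_k'\|>0$. The losses $f_k+\sigma\langle\omega_k,\cdot\rangle$ define a noise-free problem. Its fixed point $s^\omega$ has iterate $\theta^\omega$ with $\|\theta^\omega\|\le\kappa\sigma$, and buffers $\nabla f_k(\theta^\omega)+\sigma\omega_k$. Comparing with $\omega'$ gives $\sigma\beta\le2|s^\omega-s^{\omega'}|$. Every state is thus at distance at least $\sigma\beta/4$ from one of the two fixed points, say $s^\omega$.

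Choose $j_0$ with $3^{j_0}\beta/4\ge2^\ell+\kappa+1$, and apply Lemma 2 $j_0$ times to that problem. Suppose that the labels follow the resulting word and that each $\xi_t/\sigma$ is within $2^{-j_0\ell}$ of $\omega_{n_t}$. Then the final iterate has norm at least $2^\ell\sigma$. This event has probability at least some $c_0>0$ that is independent of $\sigma$ and of the state.

A further $j=\lceil\log_2(R/\sigma)\rceil$ words give $\|\theta\|\ge R$. The total probability is at least $c_02^{-Qj}\ge c_0(\sigma/2R)^Q$. Starting the construction at time $t-(j_0+j)\ell$ proves the claim. ∎

**Mixed mini-batches.** Consider the mini-batch rule of Tondji et al., with $\bar g=\sum_kp_kg^{(k)}$ and $B$ independent examples per step. With probability $p_n^B$, the whole batch comes from cluster $n$ and acts as one step of Algorithm 1. The same proof therefore applies with $BQ$ in place of $Q$.

**Finite data sets.** Suppose that each cluster is a finite set of $L$-smooth, $\nu$-strongly convex losses, and that the in-cluster variance at $\theta^*$ is nonzero. Choosing one example per cluster defines a noise-free problem. If all these problems had the same fixed point, it would be $s^*$ and that variance would vanish. So every state is at distance at least some $c>0$ from one of their fixed points. Repeating Lemma 2 for that problem gives a polynomial lower bound on the tail. In the exponent $\ell\log_2(1/p_{\min})$, the smallest probability of an example replaces $p_{\min}$.

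### A.3 Proof of Theorem 2

We may assume $\sigma>0$ and obtain the case $\sigma=0$ as a limit. Multiply the losses, buffers and noise by $\mu/\alpha$, so that the step size becomes $\alpha$. Until the last step, $L,\nu,\sigma$ denote the rescaled constants. Thus

$$h:=\alpha L\le\tfrac1{120},\qquad\rho=\min\{h,\alpha/p_{\min}\},\qquad\lambda=\min\{\alpha\nu,\alpha,p_{\min}/q\}.$$

A superscript $+$ denotes the value after one step, on the sampled cluster $n$.

**Step 1: the Lyapunov function.** Write $g^{(k)}=b_k+\eta_k$. The part $b_k$ starts at $g_0^{(k)}$ and averages the exact cluster gradients. The part $\eta_k$ starts at $0$ and averages the noise. Then $\zeta=\xi-\eta_n+\sum_kp_k\eta_k$ has mean zero given the past, and $\|\zeta\|\le3\sigma$.

We maintain an affine minorant $l_k$ of $f_k$ with slope $b_k$. It starts as the tangent of that slope. When $k$ is sampled, it is averaged with the tangent at $\theta$, which receives weight $\alpha_k$. Each $e_k=f_k-l_k$ is nonnegative, convex and $L$-smooth. Put

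$$e=\sum_kp_ke_k,\quad u=\sum_kp_kb_k,\quad w=\theta+u,\quad\Delta=\nabla e_n(\theta),\quad v=u+\zeta.$$

One step of the algorithm reads

$$\theta^+=\theta-\alpha(\Delta+v),\qquad w^+=w-\alpha v,$$

$$e^+(y)=e(y)-\alpha\big(e_n(\theta)+\langle\Delta,y-\theta\rangle\big).$$

Define

$$V=\min_x\Big\{F(x)+e(x)+\tfrac12\|x-w\|^2+\tfrac32\|x-\theta\|^2\Big\}.$$

Let $x$ be the minimizer and $z=x-\theta$. Since $\nabla e=\nabla F-u$, optimality gives

$$\nabla F(x)=u-2z,\qquad\nabla e(x)=-2z.\tag{5}$$

**Step 2: one step.** Bound $V^+$ using the test point $x-\alpha v$. Since $F+e$ is $2L$-smooth,

$$\frac{V^+-V}\alpha\le-\langle u-4z,v\rangle+h\|v\|^2-e_n(\theta)+2\langle z,\Delta\rangle+\alpha\langle\Delta,v\rangle+\tfrac32\alpha\|\Delta\|^2.$$

By (2) and Young's inequality,

$$\alpha\langle\Delta,v\rangle\le\tfrac14e_n(\theta)+2h\|v\|^2,\qquad\tfrac32\alpha\|\Delta\|^2\le\tfrac14e_n(\theta).$$

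Put $E_k=e_k(x)$ and $G_k=-\langle z,\nabla e_k(x)\rangle$. Convexity and nonnegativity give $\langle z,\Delta\rangle\le E_n-e_n(\theta)$ and $e_n(\theta)\ge(E_n+G_n)_+$. Hence

$$2\langle z,\Delta\rangle-\tfrac12e_n(\theta)\le-X_n,\qquad X_k:=\tfrac52(E_k+G_k)_+-2E_k.$$

Using $\|v\|^2\le2\|u\|^2+2\|\zeta\|^2$ and $4\langle z,u\rangle\le\frac92\|z\|^2+\frac89\|u\|^2$, we obtain

$$V^+-V\le\alpha\big(\tfrac92\|z\|^2-\tfrac1{20}\|u\|^2-X_n\big)+M+6\beta,\tag{6}$$

where $\beta=9\alpha h\sigma^2$ and $M=-\alpha\langle u-4z,\zeta\rangle$. The variable $M$ has conditional mean zero. Applying (2) to $F+e$ gives $|M|\le2\sqrt{\beta V}$.

By (5) and (2), $\sum_kp_kG_k=2\|z\|^2$ and $|G_k|\le\sqrt{2LE_k}\,\|z\|$. Consequently

$$X_k\ge-2E_k,\qquad X_k\ge\tfrac12E_k+\tfrac52G_k\ge-\tfrac{25}4L\|z\|^2.\tag{7}$$

Since $p_kE_k\le V$ and $\|z\|^2\le\frac23V$, these two bounds give $\alpha X_k\ge-5\rho V$.

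**Step 3: truncation.** A single large decrease of $V$ has a limited effect on a high moment, so we cap the $X_k$. Set

$$r=\frac q2,\quad\delta=\frac1{720},\quad\varepsilon=\frac{\delta\lambda r}{20},\quad V_*=\frac{10r^2\beta}\varepsilon,\quad W=V+V_*,\quad\tau=\frac{\delta W}{r\alpha}.$$

The hypothesis on $q$ gives $\tau\ge25\rho V/\alpha$. So $Y_k=\min\{X_k,\tau\}$ satisfies $|Y_k|\le\tau$.

Let $S=\{k:X_k>\tau\}$, $p_S=\sum_{k\in S}p_k$ and $E'=\sum_{k\notin S}p_kE_k$. We claim that

$$\sum_{k\notin S}p_kX_k\ge\tfrac12E'+\tfrac{19}4\|z\|^2-\tfrac{25}2\,\rho\,p_SV/\alpha.\tag{8}$$

By Cauchy–Schwarz,

$$\sum_{k\in S}p_kG_k\le\|z\|\sqrt{2Lp_SV}\le\tfrac1{10}\|z\|^2+5Lp_SV.$$

Together with (7), this proves (8) if $\rho=h$ or if $S$ is empty. In the remaining case, $\rho p_S/\alpha\ge1$. Then (8) follows from $X_k\ge-2E_k$ and $\frac52E'+\frac{19}4\|z\|^2\le\frac{25}2V$.

It follows from (8) that

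$$\bar Y:=\sum_kp_kY_k\ge\tfrac{19}4\|z\|^2+\tfrac12(E'+p_S\tau).$$

For $k\notin S$, we have $|Y_k|\le Y_k+4E_k$. Therefore $\sum_kp_kY_k^2\le\tau(\bar Y+4E')\le9\tau\bar Y$.

**Step 4: moments.** Let $\mathbb E_t$ denote expectation given the past. The inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ and Hoeffding's lemma give, respectively,

$$\mathbb E_te^{-2r\alpha Y_n/W}\le e^{-2r\alpha(1-18\delta)\bar Y/W},\qquad\mathbb E_te^{2rM/W}\le e^{8r^2\beta/W}.$$

We also have $(W^+/W)^r\le e^{r(V^+-V)/W}$. Insert (6), use $X_n\ge Y_n$, and apply Cauchy–Schwarz. Since $\frac{39}{40}\cdot\frac{19}4-\frac92>\frac1{20}$, this yields

$$\mathbb E_t(W^+)^r\le W^r\exp\Big(\frac rW\Big(10r\beta-\frac{\alpha\Gamma}{20}\Big)\Big),\qquad\Gamma=\|z\|^2+\|u\|^2+E'+p_S\tau.$$

If $S$ is nonempty, then $\alpha\Gamma\ge\delta p_{\min}V/r$. If $S$ is empty, then $e(x)=E'$ and $F(x)\le\|u-2z\|^2/(2\nu)$, so $V\le5\Gamma/\min\{1,\nu\}$. In both cases $\alpha\Gamma\ge\delta\lambda V$. Hence

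$$\mathbb E_t(W^+)^r\le W^re^{\varepsilon(2V_*/W-1)}\le e^{-\varepsilon/2}W^r+(e^\varepsilon-e^{-\varepsilon/2})(4V_*)^r.$$

The last inequality follows by treating $W\ge4V_*$ and $W<4V_*$ separately. Since $\varepsilon\le\delta$, iteration gives

$$\mathbb E\,W_t^r\le e^{-\varepsilon t/2}W_0^r+4(4V_*)^r.$$

Finally,

$$\|\theta\|^2\le2\|x\|^2+2\|z\|^2\le\frac{4V}{\min\{1,\nu\}}\le\frac{4\alpha V}\lambda.$$

Taking $r$-th roots proves the theorem with $D_0=4\alpha V_0/\lambda$, because $\alpha\beta=9\mu^3L\sigma^2$ in the original units. If $s_0=s^*$, then $V_0=0$. ∎

### A.4 Proof of Theorem 3

Relabel so that $p_1=p_{\min}\le1/2$, and write $h=\mu L$ and $a=\alpha/p_1$. Take $f_1(\theta)=L\theta^2/2$, with noise $\pm\sigma$ equally likely. For $n\ne1$, take $f_n(\theta)=\nu\theta^2/2$, with no noise. Set

$$K=\Big\lceil\frac{32}{p_1\rho}\Big\rceil,\qquad x=p_1\max\{h,a\},\qquad k=\Big\lceil\frac1{2x}\Big\rceil.$$

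A *cycle* consists of $K$ steps conditioned to avoid cluster 1, followed by $k$ unconditioned steps. The labels remain independent under this conditioning. So each cycle multiplies the conditional mean of the state by a fixed matrix $M_\nu$, which is continuous in $\nu$.

At $\nu=0$, the subspace on which buffers $2,\dots,N$ vanish is invariant, and the eigenvalues on the quotient lie in $[0,1]$. On this subspace, in the coordinates $(\theta,g^{(1)}/L)$, the matrix $M_0$ acts as

$$\begin{pmatrix}1-p_1h&0\\p_1a&1-p_1a\end{pmatrix}^{k}\begin{pmatrix}1&-Kp_1h\\0&1\end{pmatrix}=\begin{pmatrix}A&-Kp_1hA\\B&D-Kp_1hB\end{pmatrix}.$$

Here $A,D\in[0,1]$, and

$$B\ge p_1ak(1-x)^{k-1}\ge\frac a{4\max\{h,a\}}.$$

The trace is thus at most $-6$ and the determinant lies in $[0,1]$. So $M_0$ has a simple eigenvalue $\Lambda<-5$.

On the subspace, the corresponding left eigenvector is $\big(B/(\Lambda-A),\,1\big)$, whose first entry is negative. Noise in cluster 1 moves the state along $(-h,a)$, which has positive inner product with this vector. By continuity, for small $\nu>0$, the matrix $M_\nu$ has a left eigenvector $\psi$ with eigenvalue below $-5$ that is not orthogonal to the noise direction.

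Whatever $s_0$ is, one of the two possible first steps on cluster 1 therefore gives $\langle\psi,s_1\rangle\ne0$. Condition on that step and on $j$ cycles. Since $(1-p_1)^K\ge4^{-p_1K}\ge4^{-33/\rho}$, Jensen's inequality gives

$$\mathbb E\,|\langle\psi,s_{1+j(K+k)}\rangle|^q\ge\frac{p_1}2\big(4^{-33/\rho}\,5^q\big)^j|\langle\psi,s_1\rangle|^q.$$

The right side is unbounded in $j$ when $q\ge30/\rho$. On the other hand, convexity gives

$$\mathbb E|g_{t+1}^{(n)}|^q\le(1-\alpha)\mathbb E|g_t^{(n)}|^q+\alpha\,\mathbb E(L|\theta_t|+\sigma)^q.$$

So a bound on the $q$-th moments of $\theta_t$ would bound those of the whole state. Hence $q^*\le30/\rho$. ∎

### A.5 Proof of Proposition 1

The centering above also preserves (1), once $\theta^*-\nabla f_n(\theta^*)/\nu$ is subtracted from $z^{(n)}$. The functions $\tilde f_n=f_n/\nu-\frac12\|\cdot\|^2$ are nonnegative, convex and $\kappa$-smooth.

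Write $-z^{(n)}=b_n+\eta_n$, where $b_n$ starts at zero and averages the gradients of $\tilde f_n$. The part $\eta_n$ carries the initial value and the noise, so $\|\eta_n\|\le B$ for some constant $B>0$. Define $e_n,e,u,\Delta$ as in A.3 for the functions $\tilde f_n$, starting from zero minorants. Then $\theta=-u-\sum_kp_k\eta_k$.

Let $U=\frac12\|\theta\|^2+e(0)$ and $U'=\frac12\|\theta-\alpha\Delta\|^2+e^+(0)$. By (2) and the triangle inequality,

$$U'=U-\alpha e_n(\theta)+\tfrac{\alpha^2}2\|\Delta\|^2\le U-\tfrac\alpha2e_n(\theta),\qquad\sqrt{U^+}\le\sqrt{U'}+2B.$$

Moreover, $e(\theta)\ge e(0)-\langle u,\theta\rangle\ge U-B^2/2$, so some cluster has $e_n(\theta)\ge U-B^2/2$.

Thus $Z=\sqrt U$ never increases by more than $2B$. With conditional probability at least $p_{\min}$, it satisfies $Z^+\le(1-\alpha/4)Z+3B$. Choose $\varepsilon>0$ with $(1-p_{\min})e^{2\varepsilon B}<1$. Then

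$$\mathbb E_te^{\varepsilon Z^+}\le(1-p_{\min})e^{2\varepsilon B}e^{\varepsilon Z}+e^{3\varepsilon B}e^{\varepsilon(1-\alpha/4)Z}\le\gamma e^{\varepsilon Z}+C$$

for some $\gamma<1$ and $C<\infty$. Hence $\sup_t\mathbb Ee^{\varepsilon Z_t}<\infty$, and $\|\theta\|\le\sqrt2\,Z$ completes the proof. ∎
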